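# SPIRAL: Optimal Sample Complexity of Multiple Policy Evaluation in Linear Heteroscedastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data collection for evaluating several target policies in a $d$-dimensional linear bandit whose reward variance is an unknown quadratic form $x^\top\Sigma_*x$ of the action. An oracle that knows $\Sigma_*$ has mean squared error (MSE) $V/n$ after $n$ samples. We determine how many samples are needed without this knowledge when actions are available in every direction. Up to universal constants, the minimax number of samples for MSE $\varepsilon$ is

$$\frac{V}{\varepsilon}+d+d\sum_{i=1}^d i\,\log\Big(1+\frac{\lambda_i}{i\,\varepsilon}\Big),$$

where $\lambda_1\ge\dots\ge\lambda_d$ bound the normalized eigenvalues of $\Sigma_*$. The formula holds for every spectrum, every accuracy and every convex, homogeneous design criterion, including total and worst-case MSE over the targets. Our algorithm, SPIRAL (**Sp**ectral **I**terative **R**e-**Al**location), attains it without knowing $\lambda$ or $\varepsilon$, with a constant arbitrarily close to one on the first term. The lower bound holds for all action sets, adaptive sampling rules and estimators. It follows that, for total MSE, the best possible worst-case ratio to the oracle is $\Theta(1+\sqrt{d^3/n})$.

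## 1 INTRODUCTION

An online experiment often has to evaluate many candidate policies with one budget. When some actions are noisier than others, a well chosen behavior policy can be far more accurate than running the candidates themselves. The noise levels are unknown, however, and learning them uses the same budget.

Mukherjee, Xie, Hanna and Nowak (2024) formalized this problem for one target policy. In their model an action with features $x\in\mathbb R^d$ has mean reward $x^\top\theta_*$ and variance $x^\top\Sigma_*x$. This happens, for instance, when every user has a personal parameter vector with mean $\theta_*$ and covariance $\Sigma_*$. Their algorithm, SPEED, estimates $\Sigma_*$ once and then commits to a design. For $A$ actions with variances in $[\sigma_{\min}^2,\sigma_{\max}^2]$, its guarantee is stated for budgets of order at least $d^4(\sigma_{\max}/\sigma_{\min})^4\log^2A$. They suggest that a cost of order $d^2$ is unavoidable, and they leave multiple target policies open.

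The closest later result is that of Weltz et al. (2023), who estimate all variances within a constant factor from $O(d^2(\sigma_{\max}/\sigma_{\min})^4\log A)$ samples. Both requirements deteriorate as the noise becomes more heteroscedastic, which is when design is most useful. Neither tells us how much of $\Sigma_*$ a learner must learn. We therefore ask:

> **At a given accuracy, how many samples does it cost not to know the variances?**

We answer this question up to universal constants for action sets that contain every direction, such as the unit sphere. Our contributions are as follows.

**1.** We give an algorithm, SPIRAL, whose cost of adaptation is of order $\Phi=d+d\sum_i i\log(1+\lambda_i/(i\varepsilon))$ (Theorem 1). It needs a bound on the kurtosis of the noise, but none on $\theta_*$, $\sigma_{\max}$ or $\sigma_{\min}$.

**2.** We prove a matching lower bound with no logarithmic gap (Theorem 2). It rests on a limit on how fast any adaptive design can increase the determinant of its information matrix (Lemma 1).

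**3.** We show that the number of entries of $\Sigma_*$ does not govern the problem (Section 5). Coming within a factor of two of the oracle takes $\Theta(d^3)$ samples in the worst case, and $\Theta(dr^2\log(d/r))$ samples for noise of rank $r\ll d$.

Appendix A.1 discusses further related work and the ideas we borrow.

## 2 PRELIMINARIES

We identify actions with their feature vectors $x\in\mathcal X\subset\mathbb R^d\setminus\{0\}$. In each round $t\le n$ a possibly randomized learner picks $x_t$ and observes $R_t=x_t^\top\theta_*+\eta_t$. After $n$ rounds it outputs $\widehat\theta$. The unknowns $\theta_*\in\mathbb R^d$ and $\Sigma_*\succeq0$ are arbitrary. The letters $c,C$ denote positive universal constants whose values may change, and $\asymp$ denotes equality up to such constants.

**Assumption 1 (Noise).** Given the past and $x_t=x$, the law of $\eta_t$ depends only on $x$. It has mean zero, variance $x^\top\Sigma_*x$ and fourth moment at most $\kappa(x^\top\Sigma_*x)^2$, where $\kappa\ge1$ is known.

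Gaussian noise has $\kappa=3$. The next assumption is not needed for the lower bound.

**Assumption 2 (Rich action set).** Every nonzero vector of $\mathbb R^d$ has a multiple in $\mathcal X$.

Under Assumption 2 we can play any nonzero vector, by playing its multiple and rescaling the reward.

Target policies $\pi_1,\dots,\pi_K$ have values $w_k^\top\theta_*$, where $w_k=\mathbb E_{x\sim\pi_k}[x]$. We measure the loss by

$$\mathcal L_n=\Psi\big(\mathbb E[(\widehat\theta-\theta_*)(\widehat\theta-\theta_*)^\top]\big).$$

The criterion $\Psi(Q)=\sum_kw_k^\top Qw_k$ gives the *total MSE* of the value estimates. The criterion $\Psi(Q)=\max_kw_k^\top Qw_k$ gives the *worst-case MSE*. Both satisfy the following assumption when the $w_k$ span $\mathbb R^d$, as do the A-, E- and G-criteria.

**Assumption 3 (Criterion).** On positive semidefinite matrices, $\Psi$ is continuous, convex, monotone and positively homogeneous of degree one, and $\Psi(Q)>0$ for $Q\ne0$.

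## 3 OPTIMAL DESIGN FOR MULTIPLE POLICY EVALUATION

In this section we compute the loss of the oracle. We then define the quantity that separates an agnostic learner from it.

**Motivating Example:** Let $\Psi=\operatorname{Tr}$, and let $\Sigma_*$ be the projection onto an unknown subspace of dimension $r$. Sampling an orthonormal basis evenly and averaging gives loss $dr/n$. The oracle measures each noiseless direction once and spends the rest of its budget in the subspace, for a loss of about $r^2/n$. To gain this factor $d/r$, a learner must locate the subspace from one number per round.

### 3.1 Oracle Loss

Let $\mathcal Q=\{Q\succeq0:\Psi(Q)\le1\}$, which is compact and convex. We think of $Q\in\mathcal Q$ as a desired shape for the error covariance. Define its *cost* and the optimal cost by

$$F(Q)=\operatorname{Tr}(Q^{-1}\Sigma_*),\qquad V=V(\Sigma_*)=\inf_{Q\in\mathcal Q,\ Q\succ0}F(Q).$$

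For sampling proportions $b$, weighted least squares with known variances has covariance $A_b^{-1}/n$, where $A_b=\mathbb E_{x\sim b}[xx^\top/(x^\top\Sigma_*x)]$.

**Proposition 1 (Oracle Loss).** *Under Assumptions 2 and 3, if $\Sigma_*\succ0$ then $\inf_b\Psi(A_b^{-1}/n)=V/n$.*

**Proof.** Every $b$ has $\operatorname{Tr}(A_b\Sigma_*)=1$. Hence $Q=A_b^{-1}/\Psi(A_b^{-1})\in\mathcal Q$ has cost $\Psi(A_b^{-1})$. Conversely, given $Q\in\mathcal Q$ with $Q\succ0$, write $Q^{-1}/F(Q)=\sum_iy_iy_i^\top$ and put $b(y_i)=y_i^\top\Sigma_*y_i$. These weights sum to one, and $\Psi(A_b^{-1})=F(Q)\Psi(Q)\le F(Q)$. ∎

### 3.2 The Cost of Adaptation

Let $Q_0$ maximize the determinant over $\mathcal Q$. From now on we use linear coordinates in which $Q_0=I/d$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma_*$ in these coordinates, and let $T_r=\sum_{i>r}\lambda_i$. For total MSE these are the coordinates in which $\Psi=\operatorname{Tr}$.

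First-order optimality of $Q_0$ gives $\operatorname{Tr}Q\le1$ on $\mathcal Q$. Cauchy–Schwarz gives $(\operatorname{Tr}\Sigma_*^{1/2})^2\le F(Q)\operatorname{Tr}Q$. Therefore

$$V\ge\Big(\sum_i\sqrt{\lambda_i}\Big)^2.\tag{1}$$

For total MSE equality holds, by letting $Q$ approach a multiple of $\Sigma_*^{1/2}$.

For $\varepsilon>0$ define

$$S(\lambda,\varepsilon)=\sum_{i=1}^di\log\Big(1+\frac{\lambda_i}{i\varepsilon}\Big),\qquad\Phi(\lambda,\varepsilon)=d\,\big(1+S(\lambda,\varepsilon)\big).$$

Each term reflects a choice. If $\lambda_i\le i\varepsilon$, the $i$-th noise direction is best averaged out, which takes about $d\lambda_i/\varepsilon$ samples. Otherwise it is worth learning, and each halving of its effect takes about $d\cdot i$ samples.

**Connection to prior work:** The oracle is that of Mukherjee et al. (2024) and Fontaine et al. (2021), with a general criterion. The identity $\operatorname{Tr}(A_b\Sigma_*)=1$ resembles the bound of Gill and Massar (2000) in quantum estimation. The optimization behind (1) also underlies full-matrix AdaGrad (Duchi et al., 2011).

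## 4 SPIRAL AND SAMPLE COMPLEXITY ANALYSIS

We first describe the algorithm, then bound its loss, and finally show that the bound cannot be improved.

### 4.1 Details of Algorithm SPIRAL

SPIRAL holds a shape $Q$. It estimates the whitened covariance $B=Q^{-1/2}\Sigma_*Q^{-1/2}$, whose trace is $F(Q)$, just well enough to certify that another shape is much cheaper.

A *probe* at $Q$ draws $z\sim\mathcal N(0,I)$, plays $Q^{-1/2}z$ twice, and records $y=(R-R')^2/2$. A *batch* of size $m$ and accuracy $\beta$ consists of $2m$ fresh probes, so it takes $4m$ rounds. It produces the following estimates.

- The first $m$ probes are split into blocks of size $\lceil24\kappa/\beta^2\rceil$. Let $\widehat F$ be the median of the block means of $y$.
- From the other $m$ probes, for each rank $1\le r\le d$, form
$$\widetilde B_r=\frac1{2m}\sum_t\min\{y_t,\ 50\kappa r\widehat F/\beta\}\,(z_tz_t^\top-I).$$
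- Obtain $\widehat B_r$ from $\widetilde B_r$ by keeping the positive parts of its $r$ largest eigenvalues and setting the others to zero. Put $\widehat\Sigma_r=Q^{1/2}\widehat B_rQ^{1/2}$.

Below, $C_1$ is the universal constant of Lemma 2 in Appendix B. Let $N<2d$ be the least power of two with $N\ge d$. Fix $h_1,\dots,h_N\in\{\pm1\}^d$ with $\sum_jh_jh_j^\top=NI$, by taking $d$ rows of a Hadamard matrix.

---

**Algorithm 1: Spectral Iterative Re-Allocation (SPIRAL)**

**Input:** criterion $\Psi$, budget $n$, kurtosis bound $\kappa$, tolerance $\delta\in(0,1/4]$.

Set $\Gamma=\lfloor\delta n\rfloor$, $\beta_0=1/400$, $m_0=\lceil C_1\kappa d/\beta_0^2\rceil$ and $Q=Q_0$.

1. **Descent.** Run epochs for $\Gamma$ rounds in total, discarding an unfinished batch. Within an epoch, for $j=0,1,\dots$, take a batch at $Q$ of size $2^jm_0$ and accuracy $\beta_0$. For each $r\le\min\{d,2^{j/2}\}$, let $Q'$ minimize $\operatorname{Tr}(Q'^{-1}\widehat\Sigma_r)$ over $\frac12Q+\frac14Q_0+\frac14\mathcal Q$. As soon as
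$$\operatorname{Tr}(Q'^{-1}\widehat\Sigma_r)+2(\widehat F-\operatorname{Tr}\widehat B_r)\le\widehat F/16,\tag{2}$$
set $Q\leftarrow Q'$ and start a new epoch.

2. **Refinement.** Take one batch at $Q$ of size $m=\lfloor\Gamma/4\rfloor$ and accuracy $\delta^2$. Let $r\le d$ be the largest integer with $C_1\kappa dr^2\delta^{-5}\le m$. Let $\overline Q$ minimize $\operatorname{Tr}(\overline Q^{-1}\widehat\Sigma_r)$ over $\delta Q+(1-\delta)\mathcal Q$.

3. **Evaluation.** Let the columns of $O$ be an orthonormal eigenbasis of $\overline Q^{-1/2}\widehat\Sigma_r\overline Q^{-1/2}$. Draw a diagonal matrix $D$ of independent uniform signs and set $z_j=ODh_j$. Let $n'$ be the largest multiple of $N$ not exceeding $n-2\Gamma$. Play each $\overline Q^{-1/2}z_j$ exactly $n'/N$ times, with average reward $\overline R_j$.

**Output:** $\widehat\theta=\frac1N\sum_j\overline Q^{1/2}z_j\overline R_j$.

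---

The main computations are eigendecompositions and convex programs over $\mathcal Q$.

### 4.2 Loss Analysis of SPIRAL

**Theorem 1 (Loss of Algorithm 1).** *Let Assumptions 1–3 hold. For every $\varepsilon>0$ such that $n\ge C\kappa\delta^{-6}\,\Phi(\lambda,\varepsilon)$, the output of SPIRAL is unbiased and*

$$\mathcal L_n\le(1+C\delta)\frac{V(\Sigma_*)}n+\delta\varepsilon.$$

**Discussion of the bound:** The algorithm does not take $\varepsilon$ as input, so the bound holds for every $\varepsilon$ that the budget permits. It is informative from $n$ of order $d$ onward, long before $\Sigma_*$ can be estimated. Small eigenvalues only make the budget condition easier to meet.

**Proof (Overview) of Theorem 1:**

**Step 1 (One batch).** With $O(\kappa dr^2)$ rounds we estimate $B$ in operator norm to within a small multiple of $F(Q)/r$. This gives a small error in trace norm whenever $dT_r$ is small relative to $F(Q)$ (Lemma 2).

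**Step 2 (One epoch).** Suppose that $V$ and $dT_r$ are both small relative to $F(Q)$. Then test (2) typically succeeds within $O(\kappa dr^2)$ rounds, and the cost falls by a factor of eight (Lemma 3).

**Step 3 (Summing over scales).** The required rank grows as the cost falls. The squared ranks sum to at most $6S(\lambda,\varepsilon)$ over all scales. A supermartingale turns this count into a bound on the expected final cost (Proposition 2).

**Step 4 (The leading constant).** Refinement and evaluation convert a constant-factor design into one that loses only $1+C\delta$. The full proof is in Appendix B. ∎

### 4.3 Lower Bound

Given $\lambda_1\ge\dots\ge\lambda_d\ge0$, let $\mathcal S(\lambda)$ be the set of $\Sigma\succeq0$ whose $i$-th largest eigenvalue is at most $\lambda_i$ for every $i$. Let $V_\lambda=\sup_{\Sigma\in\mathcal S(\lambda)}V(\Sigma)$. For total MSE, $V_\lambda=(\sum_i\sqrt{\lambda_i})^2$.

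**Theorem 2 (Lower Bound).** *Let Assumption 3 hold, let the action set be arbitrary, and let the noise be Gaussian. If an algorithm has $\mathcal L_n\le\varepsilon$ for all $\theta_*\in\mathbb R^d$ and all $\Sigma_*\in\mathcal S(\lambda)$, then*

$$n\ge\max\{V_\lambda/\varepsilon,\ c\,\Phi(\lambda,\varepsilon)\}.$$

There are two obstacles. The learner is never required to estimate $\Sigma_*$. Moreover, one observation can carry unbounded Fisher information about $\Sigma_*$, because the noise vanishes near its null space. The next lemma avoids both by bounding the realized information matrix

$$M=\sum_{t=1}^n\frac{x_tx_t^\top}{x_t^\top\Sigma_*x_t}.$$

**Lemma 1 (Volume Lemma).** *Let the noise be Gaussian and $\Sigma_*=GG^\top$, where $G$ is random and independent of $\theta_*$. Every algorithm satisfies the following.*

*(a) If $G$ consists of independent blocks $G_j\in\mathbb R^{d\times r_j}$, with $r_j\ge8$ and i.i.d. $\mathcal N(0,a_j)$ entries, $a_j>0$, then*

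$$\sum_jr_j^2\ \mathbb E\log\det\Big(I+\frac{a_j}{r_j}M\Big)\le9n.$$

*(b) If $G$ is a single $\mathcal N(0,aI)$ column, $a>0$, then $\mathbb E\log\det(I+aM)\le Cn$.*

**Proof (Overview) of Lemma 1 and Theorem 2:** Rotating the columns within a block leaves $\Sigma_*$ unchanged. So no action, however it is chosen, can single out one column. Deleting a column of block $j$ then changes the variance by a fraction of order $1/r_j$, and each round reveals $O(r_j^{-2})$ nats about that column. A large determinant of $M$ would locate the column, which proves (a). Part (b) uses a log-concave posterior in place of symmetry. Finally, loss $\varepsilon$ forces $\det M$ to be at least about $(d/\varepsilon)^d$, and dyadic blocks produce the sum $S$. The full proofs are in Appendix C. ∎

Let $n^*(\lambda,\varepsilon)$ be the least budget at which some algorithm meets the hypothesis of Theorem 2. Since $\Phi$ is monotone in $\lambda$, rescaling $\delta$ in Theorem 1 gives our main conclusion.

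**Corollary 1 (Sample Complexity).** *Under Assumptions 2 and 3, for every $\delta\in(0,1]$,*

$$\max\Big\{\frac{V_\lambda}\varepsilon,\ c\,\Phi(\lambda,\varepsilon)\Big\}\le n^*(\lambda,\varepsilon)\le\Big\lceil\max\Big\{(1+\delta)\frac{V_\lambda}\varepsilon,\ C\delta^{-6}\,\Phi(\lambda,\varepsilon)\Big\}\Big\rceil.$$

## 5 EXAMPLES

We now evaluate the bounds for total MSE, Gaussian noise and a rich action set. The calculations are in Appendix D.

**Arbitrary Covariance:** Let $\rho_n$ be the infimum of all $\rho$ for which some algorithm has $\mathcal L_n\le\rho V(\Sigma_*)/n$ on every instance.

**Corollary 2 (Ratio to the Oracle).** *For all $n\ge Cd$, we have $\rho_n\asymp1+\sqrt{d^3/n}$. Moreover, $\rho_n\le1+\delta$ once $n\ge C_\delta d^3$, where $C_\delta$ depends only on $\delta$. Both upper bounds hold for every criterion.*

**Low Rank:** If $\lambda_1=\dots=\lambda_r=1$ and the other eigenvalues vanish, then

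$$n^*\asymp\frac{r^2}\varepsilon+d+dr^2\log\Big(1+\frac1{r\varepsilon}\Big).$$

For $r\le cd$ and $n\ge Cd$ there are three regimes. Until $n\asymp dr^2$, no algorithm improves on the naive loss $dr/n$ by more than a constant factor. The loss then decays exponentially in $n/(dr^2)$. It comes within a factor of two of the oracle loss $r^2/n$ at $n\asymp dr^2\log(d/r)$.

**Polynomial Decay:** If $\lambda_i=i^{-\alpha}$ with $\alpha>2$, and $\varepsilon\le1$, then

$$n^*\asymp\varepsilon^{-1}+d\,\varepsilon^{-2/(\alpha+1)},$$

with constants depending on $\alpha$. The oracle rate is reached at $n\asymp d^{(\alpha+1)/(\alpha-1)}$. For $\alpha>3$ this is of smaller order than the number of entries of $\Sigma_*$, although $\Sigma_*$ has full rank.

## 6 CONCLUSIONS AND FUTURE DIRECTIONS

We determined the sample complexity of evaluating several policies under unknown quadratic variances, for every spectrum and accuracy. Two questions remain open. Our upper bound needs actions in every direction, and the analogue of $\Phi$ for a prescribed sparse action set is unknown. We also did not optimize the dependence on $\delta$, so Theorem 1 does not identify the second-order term $\mathcal L_n-V/n$.

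## References

- Azizyan, Krishnamurthy, Singh (2015). Extreme compressive sampling for covariance estimation. arXiv:1506.00898.
- Blanchard, Ostrovskii, Saha (2026). Bandit PCA with minimax optimal regret. arXiv:2607.10936.
- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities*. Oxford University Press.
- Carpentier, Munos, Antos (2015). Adaptive strategy for stratified Monte Carlo sampling. *JMLR*.
- Chaudhuri, Jain, Natarajan (2017). Active heteroscedastic regression. *ICML*.
- Chen, Huang, Li, Liu, Sellke (2023). When does adaptivity help for quantum state learning? *FOCS*.
- Dragazis, Chen, Pacchiano (2026). Explore once, evaluate many: Multiple policy evaluation for stochastic linear bandits. arXiv:2610.22252.
- Duchi, Hazan, Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
- Ezer, Peled-Cohen, Mansour (2026). Stochastic linear bandits with parameter noise. arXiv:2601.23164.
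- Feldman, Steinke (2018). Calibrating noise to variance in adaptive data analysis. *COLT*.
- Fontaine, Perrault, Valko, Perchet (2021). Online A-optimal design and active linear regression. *ICML*.
- Gill, Massar (2000). State estimation for large ensembles. *Physical Review A*.
- Graßhoff, Holling, Röttger, Schwabe (2019). Optimality regions for designs in multiple linear regression models with correlated random coefficients. arXiv:1911.05538.
- Guţă, Kahn, Kueng, Tropp (2020). Fast state tomography with optimal error bounds. *Journal of Physics A*.
- Kamath, Li, Singhal, Ullman (2019). Privately learning high-dimensional distributions. *COLT*.
- Keskin, Luo, Majid, Radzihovsky (2026). Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.
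- Mukherjee, Xie, Hanna, Nowak (2024). SPEED: Experimental design for policy evaluation in linear heteroscedastic bandits. *AISTATS*. arXiv:2301.12357.
- Nayak, Zhou (2026). Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.
- Neal (2003). Slice sampling. *Annals of Statistics*.
- Saad-Falcon, Ancelin, Romberg (2025). Global convergence of adaptive sensing for principal eigenvector estimation. arXiv:2505.10882.
- Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press.
- Weltz, Fiez, Volfovsky, Laber, Mason, Nassif, Jain (2023). Experimental designs for heteroskedastic variance. arXiv:2310.04390.

## A APPENDIX

### A.1 Related Works and Motivations

Adaptive allocation with unstructured variances is studied by Carpentier et al. (2015) and Fontaine et al. (2021), whose bounds grow with the number of actions. Chaudhuri et al. (2017) treat active regression with a rank-one $\Sigma_*$. Graßhoff et al. (2019) study optimal designs for random coefficients with known covariance. Weltz et al. (2023) prove lower bounds for identification problems with known variances, and ask for bounds that account for unknown ones. Theorem 2 is such a bound for evaluation.

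Dragazis et al. (2026) evaluate many policies in linear contextual bandits without adapting to variances. Ezer et al. (2026) study cumulative regret when the parameter vector is redrawn in every round. In that formulation our problem is to estimate the mean of a random vector from one chosen linear measurement of each copy. An example is estimating a stochastic gradient from directional derivatives.

Covariance and eigenvector estimation from compressed samples are studied by Azizyan et al. (2015) and Saad-Falcon et al. (2025). The scale $dr^2$ is known in single-copy quantum tomography; see Chen et al. (2023) for full rank and Nayak and Zhou (2026) for low rank. It also appears in a covariance query problem of Blanchard et al. (2026). Keskin et al. (2026) use Gaussian priors and mutual information for tomography lower bounds. These results concern learning the matrix itself. Here the matrix is a nuisance parameter, and the bound must add up correctly across all its spectral scales.

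We borrow several techniques:

- Repeated whitening follows the recursive preconditioning of Kamath et al. (2019).
- Spectral truncation of a linear estimate is standard in tomography (Guţă et al., 2020).
- Bounding information by a leave-one-out divergence comes from adaptive data analysis (Feldman and Steinke, 2018).
- The auxiliary variable in the proof of Lemma 1(b) is that of slice sampling (Neal, 2003).

### A.2 Probability Tools

**(P1)** Let $X_1,\dots,X_m$ be i.i.d. with $\mathbb E|X_1|^p\le\frac{p!}2vb^{p-2}$ for all integers $p\ge2$. Their average differs from its mean by at least $s$ with probability at most $2\exp(-ms^2/(2v+2bs))$ (Boucheron et al., 2013, Section 2.8).

**(P2)** There is a set of at most $9^d$ unit vectors $u$ such that $\|X\|\le2\max_u|u^\top Xu|$ for all symmetric $X$. A standard Gaussian matrix with at most $d$ rows and $d$ columns has norm at most $3\sqrt d$ with probability at least $1-2e^{-d/2}$ (Vershynin, 2012).

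**(P3)** Marginals of log-concave densities are log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Section 5).

**(P4)** The Donsker–Varadhan inequality states that $\mathrm{KL}(\mu\|\mu')\ge\mathbb E_\mu f-\log\mathbb E_{\mu'}e^f$. For any kernel $P'_{Y|Z}$, mutual information satisfies $\mathsf I(X;Y\mid Z)\le\mathbb E\,\mathrm{KL}(P_{Y|X,Z}\|P'_{Y|Z})$.

## B Upper Bound Proofs

If $\Sigma_*=0$, the evaluation step returns $\theta_*$ exactly. We therefore assume $\Sigma_*\ne0$. We abbreviate $S=S(\lambda,\varepsilon)$ and $\Phi=\Phi(\lambda,\varepsilon)$.

### B.1 Batch Concentration Lemma

**Lemma 2.** *There is a universal constant $C_1$ with the following property. Let $Q\succeq I/(4d)$, $F=F(Q)$, $0<\beta\le1/2$, $1\le r\le d$, $s\ge d$ and $m\ge C_1\kappa sr^2/\beta^2$. With probability at least $1-e^{-8s}$, a batch of size $m$ and accuracy $\beta$ satisfies:*

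*(a) $|\widehat F-F|\le\beta F$.*

*(b) $F-\operatorname{Tr}\widehat B_r\le4dT_r+\beta F$.*

*(c) $\widehat\Sigma_r-\Sigma_*=\Delta_+-\Delta_-$ for matrices $\Delta_\pm\succeq0$ with*

$$\operatorname{Tr}(Q^{-1}\Delta_+)\le2\beta F,\qquad\operatorname{Tr}(Q^{-1}\Delta_-)\le F-\operatorname{Tr}\widehat B_r+2\beta F.$$

**Proof.** Assumption 1 gives $\mathbb E[y\mid z]=z^\top Bz$ and $\mathbb E[y^2\mid z]\le2\kappa(z^\top Bz)^2$. Hence $\mathbb Ey=F$ and $\mathbb Ey^2\le6\kappa F^2$. By Chebyshev's inequality, each block mean is within $\beta F$ of $F$ with probability at least $3/4$. By Hoeffding's inequality, (a) fails with probability at most $\exp(-cm\beta^2/\kappa)$.

Condition on the first half of the batch and assume (a). Put $\alpha=\beta/r$. The truncation level $h=50\kappa\widehat F/\alpha$ lies in $[25\kappa F/\alpha,\,75\kappa F/\alpha]$.

Fix a unit vector $u$ and let $\xi=(u^\top z)^2-1$. Gaussian moment formulas give $\mathbb E[y\xi]=2u^\top Bu$, $\mathbb E(z^\top Bz)^4\le105F^4$ and $\mathbb E\xi^{2p}\le(4^pp!)^2$. By Cauchy–Schwarz,

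$$\mathbb E[y^2|\xi|^p]\le21\kappa F^24^pp!\qquad(p\ge1).$$

Since $(y-h)_+\le y^2/(4h)$, the case $p=1$ gives

$$\|\mathbb E\widetilde B_r-B\|\le21\kappa F^2/(2h)\le\alpha F/2.$$

The cases $p\ge2$ show that $\min\{y,h\}\xi$ satisfies (P1) with $v=672\kappa F^2$ and $b=4h$. Apply (P1) with deviation $\alpha F/2$ to each vector in (P2). Outside an event of probability $2\cdot9^d\exp(-cm\alpha^2/\kappa)$, we obtain

$$\|\widetilde B_r-B\|\le\alpha F.$$

Because $s\ge d$, the two failure probabilities sum to at most $e^{-8s}$ when $C_1$ is large enough.

The $i$-th eigenvalue of $B$ is at most $4d\lambda_i$, so Weyl's inequality gives (b).

For (c), note that $\widetilde B_r\succeq-\alpha FI$. Therefore $\widehat B_r\preceq\widetilde B_r+\alpha FI\preceq B+2\alpha FI$. Also $\widehat B_r-B\preceq\widehat B_r$ has at most $r$ positive eigenvalues. Its positive part thus has trace at most $2r\alpha F=2\beta F$. The trace of its negative part equals that of its positive part plus $F-\operatorname{Tr}\widehat B_r$. Multiplying both parts by $Q^{1/2}$ on each side gives $\Delta_\pm$. ∎

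### B.2 Analysis of One Epoch

Every shape held during the descent lies in $\mathcal Q$ and satisfies $Q\succeq I/(4d)$. In particular $F(Q)\le4dT_0$. In this subsection and the next we let the descent run forever, and we later read off its state after $\Gamma$ rounds.

**Lemma 3.** *Condition on the history at the start of an epoch with cost $F$. Let $\tau\le\infty$ be its length in rounds, and let $F'$ be the new cost if it ends.*

*(a) Always $F'\le2F$, and $\mathbb P(\tau<\infty,\ F'>F/8)\le10^{-3}$.*

*(b) If $V\le\beta_0F$ and $dT_r\le\beta_0F$ for some $1\le r\le d$, then $\mathbb P(\tau>16m_0r^2t)\le e^{-8t}$ for all $t\ge1$.*

**Proof.** Every candidate satisfies $Q'^{-1}\preceq2Q^{-1}$, so $F'\le2F$.

Call a tested pair $(j,r)$ *good* if the conclusions of Lemma 2 hold for it. That lemma applies with $s=2^jd/r^2\ge d$. So the probability that some pair is not good is at most

$$d\sum_{l\ge0}e^{-8d2^l}\le2de^{-8d}\le10^{-3}.$$

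Let $U$ denote the left side of (2). If a good pair passes the test, then

$$F'\le\operatorname{Tr}(Q'^{-1}\widehat\Sigma_r)+2\operatorname{Tr}(Q^{-1}\Delta_-)\le U+6\beta_0F\le\Big(\frac{1+\beta_0}{16}+6\beta_0\Big)F\le\frac F8.$$

This proves (a).

For (b), the candidate $\frac12Q+\frac14Q_0+\frac14X$ has cost at most $4F(X)$ for every positive definite $X\in\mathcal Q$. For a good pair, minimality of $Q'$ and the bound on $\Delta_+$ therefore give $\operatorname{Tr}(Q'^{-1}\widehat\Sigma_r)\le4V+4\beta_0F$. Hence

$$U\le4V+8dT_r+8\beta_0F\le20\beta_0F\le\widehat F/16.$$

Choose $j$ with $tr^2\le2^j<2tr^2$. If the epoch reaches batch $j$, the pair $(j,r)$ is good with probability at least $1-e^{-8t}$. In that case $\tau\le8m_02^j\le16m_0r^2t$. ∎

### B.3 Cost After the Descent

Let $k_*$ be the number of indices with $\lambda_i>i\varepsilon$. These indices form an initial segment. The $i$-th term of $S$ is at least $i\log2$ for $i\le k_*$, and at least $(\lambda_i/\varepsilon)\log2$ for $i>k_*$. Therefore

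$$k_*^2\le3S,\qquad T_{k_*}\le\tfrac32\varepsilon S.\tag{3}$$

**Proposition 2.** *If $\Gamma\ge576m_0S$, the shape $Q$ held after $\Gamma$ rounds satisfies $\mathbb EF(Q)\le800(V+6\varepsilon\Phi)$.*

**Proof. Step 1 (Levels).** Put $\ell_j=2^j(V+6\varepsilon\Phi)/\beta_0$. The *level* of a cost $F$ is the least $j\ge0$ with $F\le\ell_j$. For $j\ge1$ let

$$r_j=\min\{r\ge0:\ dT_r\le\beta_0\ell_{j-1}\}.$$

This sequence is nonincreasing. If level $j\ge1$ can occur, then $\ell_{j-1}<4dT_0$, so $r_j\ge1$. At such a level Lemma 3(b) applies with $r=r_j$.

**Step 2 (Counting).** The inequality $r_j\ge i$ implies $2^{j-1}<T_{i-1}/(6\varepsilon(1+S))$. By (3) this is impossible for $i>k_*$. For $i\le k_*$ we have $T_{i-1}\le T_{k_*}+k_*\lambda_i$, so (3) gives

$$2^{j-1}<1+\frac{\lambda_i}{i\varepsilon}.$$

The right side exceeds two, so at most $3\log(1+\lambda_i/(i\varepsilon))$ indices $j$ qualify. Thus

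$$\sum_{j\ge1}r_j^2=\sum_i(2i-1)\,\#\{j:r_j\ge i\}\le6S.$$

Set $\omega_j=16m_0r_j^2$, $\Omega_j=\omega_1+\dots+\omega_j$ with $\Omega_0=0$, and $\Omega=\sum_j\omega_j$. Then $\Gamma\ge6\Omega$.

**Step 3 (Hitting times).** For $i\ge0$, let $\nu_i$ be the number of rounds before the first epoch that starts at level at most $i$. We claim that

$$\mathbb P(\nu_i>\Gamma)\le e^{-4(i+1)}.\tag{4}$$

If $\omega_{i+1}=0$, no higher level can occur and $\nu_i=0$. Otherwise consider an epoch that moves from a level $j>i$ to a level $j'$. Let $\zeta=-1$ if $F'\le F/8$, and $\zeta=1$ otherwise. In the first case $j'\le j-1$, and always $j'\le j+1$. Since $\omega_{j+1}\le\omega_j$, we get $\Omega_{j'}-\Omega_j\le\zeta\omega_j$.

Lemma 3 gives $\mathbb Ee^{2\tau/\omega_j}\le8$ and $\mathbb Ee^{4\zeta}\le e^{-4}+10^{-3}e^4\le1/8$. By Cauchy–Schwarz, $\mathbb E\exp(\tau/\omega_j+2\zeta)\le1$. Jensen's inequality with exponent $\omega_j/\omega_{i+1}\le1$ then gives

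$$\mathbb E\exp\Big(\frac{\tau+2\Omega_{j'}-2\Omega_j}{\omega_{i+1}}\Big)\le1.$$

Let $t$ be the elapsed time and $j$ the current level. We have shown that $\exp((t+2\Omega_j)/\omega_{i+1})$, observed at the starts of epochs and stopped at $\nu_i$, is a supermartingale. Therefore $\mathbb Ee^{\nu_i/\omega_{i+1}}\le e^{2\Omega/\omega_{i+1}}$. Markov's inequality, $\Gamma\ge6\Omega$ and $\Omega\ge(i+1)\omega_{i+1}$ prove (4).

**Step 4 (Expectation).** Let $Y_i$ be the supremum of the costs held from time $\nu_i$ onward. Lemma 3(a) gives $\mathbb E[F'^2\mathbf 1\{\tau<\infty\}]\le F^2/2$ in every epoch. Bounding $Y_i^2$ by the sum of the squared costs yields $\mathbb EY_i^2\le2\ell_i^2$.

Let $i_*$ be the least $i$ with $\nu_i\le\Gamma$. The final cost is at most $Y_{i_*}$, and $\mathbb P(i_*=i)\le e^{-4i}$ by (4). By Cauchy–Schwarz,

$$\mathbb EF(Q)\le\sum_{i\ge0}\sqrt2\,2^i\ell_0\,e^{-2i}\le2\ell_0.\qquad∎$$

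### B.4 Proof of Theorem 1

For a large enough constant in the budget condition, Proposition 2 applies and $n'\ge(1-3\delta)n$. By (3), the refinement rank satisfies $r\ge\max\{k_*,1\}$, and hence $4dT_r\le6\varepsilon\Phi$.

Condition on the descent and let $F$ be its final cost. Apply Lemma 2 with $\beta=\delta^2$ and $s=d/\delta$. Its conclusions hold on an event $\mathcal E$ of probability at least $1-\delta^2$.

Every candidate for $\overline Q$ dominates $\delta Q$, and the best candidate has cost at most $V/(1-\delta)$. So on $\mathcal E$,

$$\operatorname{Tr}(\overline Q^{-1}\widehat\Sigma_r)\le\frac V{1-\delta}+2\delta F,\qquad\operatorname{Tr}(\overline Q^{-1}\Delta_-)\le\frac{6\varepsilon\Phi}\delta+3\delta F.\tag{5}$$

Now condition on the refinement as well. Since $\sum_jz_jz_j^\top=NI$, the estimate is unbiased for every $D$. Each $z_j$ is distributed as $z=O\xi$ with $\xi$ uniform on $\{\pm1\}^d$. Hence the conditional error covariance is

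$$\mathrm{Cov}=\frac1{n'}\,\overline Q^{1/2}\,\mathcal M\big(\overline Q^{-1/2}\Sigma_*\overline Q^{-1/2}\big)\,\overline Q^{1/2},\qquad\mathcal M(X)=\mathbb E[(z^\top Xz)zz^\top].$$

The map $\mathcal M$ is linear and monotone. In the basis $O$ it equals $\mathcal M(X)=(\operatorname{Tr}X)I+2(X-\operatorname{diag}X)$. Thus $\mathcal M(X)=(\operatorname{Tr}X)I$ when $X$ is diagonal in that basis, and $\mathcal M(X)\preceq3(\operatorname{Tr}X)I$ for all $X\succeq0$.

On $\mathcal E$ we use $\Sigma_*\preceq\widehat\Sigma_r+\Delta_-$ and $\Psi(\overline Q)\le1$ to get

$$n'\,\Psi(\mathrm{Cov})\le\operatorname{Tr}(\overline Q^{-1}\widehat\Sigma_r)+3\operatorname{Tr}(\overline Q^{-1}\Delta_-).$$

Off $\mathcal E$ we still have $n'\Psi(\mathrm{Cov})\le3F(\overline Q)\le3F/\delta$. Convexity of $\Psi$, (5) and Proposition 2 now give

$$n'\mathcal L_n\le\frac V{1-\delta}+14\delta\,\mathbb EF+\frac{18\varepsilon\Phi}\delta\le(1+C\delta)V+\frac{C\varepsilon\Phi}\delta.$$

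Divide by $n'\ge(1-3\delta)n$. The budget condition makes the last term at most $\delta\varepsilon$. ∎

## C Lower Bound Proofs

Let the transcript $\mathcal D$ consist of $\theta_*$, the learner's random seed and $\eta_1,\dots,\eta_n$. Each $x_t$ is a function of the part of $\mathcal D$ preceding $\eta_t$. Write $v_t=\|G^\top x_t\|^2$.

By induction on $t$, the posterior of $G$ before round $t$ has a density. Hence $g^\top x_t\ne0$ almost surely for every column $g$, and all ratios below are well defined.

### C.1 Information and Volume

**Lemma 4.** *Let $g\sim\mathcal N(0,aI)$ be independent of $Z$, let $Y$ be any random variable, and let $H\succeq0$ be a function of $(Y,Z)$. Then*

$$\mathbb E\log\det(I+aH)\le2\,\mathsf I(g;Y\mid Z)+\mathbb E[g^\top Hg].$$

**Proof.** Given $(Y,Z)$, apply Donsker–Varadhan to the posterior and the prior of $g$, with $f(g)=-g^\top Hg/2$. Under the prior, $\mathbb Ee^f=\det(I+aH)^{-1/2}$. Average over $(Y,Z)$. ∎

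### C.2 Proof of Lemma 1(a)

Fix a block $j$ and write $r=r_j$. Let $g$ be its first column, and let $Z$ consist of all other columns of $G$. Define

$$v_t^-=\|Z^\top x_t\|^2,\qquad q_t=\frac{(g^\top x_t)^2}{v_t^-},\qquad p_{jt}=\frac{\|G_j^\top x_t\|^2}{v_t},\qquad b_t=\frac{(g^\top x_t)^2}{\|G_j^\top x_t\|^2}.$$

**Step 1 (Symmetry).** The law of $\mathcal D$ given $G$ depends only on $GG^\top$. So the joint law of $(G,\mathcal D)$ is unchanged when $G_j$ is multiplied on the right by an orthogonal matrix. It follows that the direction of $G_j^\top x_t$ is uniform and independent of $p_{jt}$.

Thus $b_t/(1-b_t)$ is independent of $p_{jt}$ and has the law of a ratio $\chi^2_1/\chi^2_{r-1}$ of independent variables. We also have

$$q_t=\frac{p_{jt}b_t}{1-p_{jt}b_t}\le p_{jt}\,\frac{b_t}{1-b_t}.$$

Since $r\ge8$ and $p_{jt}\le1$,

$$\mathbb Eq_t\le\frac{\mathbb Ep_{jt}}{r-3}\le\frac2r\,\mathbb Ep_{jt},\qquad\mathbb Eq_t^2\le\frac{3\,\mathbb Ep_{jt}}{(r-3)(r-5)}\le\frac{13}{r^2}\,\mathbb Ep_{jt}.$$

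**Step 2 (Leave one out).** In (P4), use as reference the law of the transcript when the noise covariance is $ZZ^\top$. Since $v_t/v_t^-=1+q_t$,

$$\mathrm{KL}\big(\mathcal N(0,v_t)\,\|\,\mathcal N(0,v_t^-)\big)=\tfrac12\big(q_t-\log(1+q_t)\big)\le q_t^2/4.$$

The chain rule gives $\mathsf I(g;\mathcal D\mid Z)\le\frac{13}{4r^2}\sum_t\mathbb Ep_{jt}$.

**Step 3 (Volume).** The matrix $H=\frac1r\sum_tx_tx_t^\top/v_t^-$ is a function of $(\mathcal D,Z)$. It satisfies $H\succeq M/r$ and $g^\top Hg=\frac1r\sum_tq_t$. By Lemma 4,

$$r_j^2\ \mathbb E\log\det\Big(I+\frac{a_j}{r_j}M\Big)\le9\sum_t\mathbb Ep_{jt}.$$

Sum over $j$ and use $\sum_jp_{jt}=1$. ∎

### C.3 Proof of Lemma 1(b)

Write $G=g$ and $z_t=g^\top x_t$. Let $f_v$ be the density of $\mathcal N(0,v)$.

**Step 1 (A log-concave posterior).** In round $t$, add to the transcript the sign $e_t$ of $z_t$ and a variable $u_t$ uniform on $(0,f_{v_t}(\eta_t))$. The learner ignores them. Given $g$ and the past, the triple $(\eta_t,u_t,e_t)$ has density

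$$\mathbf 1\{0<u<f_{z_t^2}(\eta),\ e\,z_t>0\}.$$

The function $v\mapsto f_v(\eta)$ is unimodal, so the values of $z_t$ for which this density equals one form an interval. The posterior of $g$ is therefore the prior restricted to a convex set. By (P3), $z_t$ is log-concave given the enlarged past.

Let $s_t^2$ and $\sigma_t^2$ be its conditional second moment and variance. For $y\le1/4$, the conditional probability of $|z_t|\le ys_t$ has two bounds:

- It is at most $2ys_t/\sigma_t$, by (P3).
- It is at most $4\sigma_t^2/s_t^2$. This follows from Chebyshev's inequality if $\sigma_t\le s_t/2$, and is trivial otherwise.

Together they bound it by $(16y^2)^{1/3}$. Consequently

$$\mathbb E\log(1+s_t/|z_t|)\le C.\tag{6}$$

**Step 2 (Information per round).** In (P4), use the reference density $\frac12f_{s_t^2}(\eta)\,s_t(1+s_tu)^{-2}$ on $\mathbb R\times(0,\infty)\times\{\pm1\}$. The true density equals one at the observed triple. So the conditional information gained in round $t$ is at most

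$$\log(2\sqrt{2\pi})+\mathbb E\frac{\eta_t^2}{2s_t^2}+2\,\mathbb E\log(1+s_tu_t).$$

The middle term equals $1/2$. The last term is bounded by (6), because $u_t\le1/|z_t|$. Hence the enlarged transcript carries at most $Cn$ nats about $g$.

**Step 3 (Volume).** Let $H=\sum_tx_tx_t^\top/s_t^2$. Then $\mathbb E[g^\top Hg]=n$, and Lemma 4 gives $\mathbb E\log\det(I+aH)\le Cn$.

For $X\succ0$ and $\gamma\ge1$ we have $\det(X+\gamma yy^\top)\le\gamma\det(X+yy^\top)$. Replacing the terms of $H$ by those of $M$ one at a time gives

$$\log\det(I+aM)\le\log\det(I+aH)+\sum_t\log\max\{1,s_t^2/z_t^2\}.$$

Take expectations and use (6). ∎

### C.4 Proof of Theorem 2

Consider any prior supported on instances with $\Sigma_*\in\mathcal S(\lambda)$. The average error matrix of the algorithm dominates the expected posterior covariance of $\theta_*$ given $\Sigma_*$, the seed and the rewards. By convexity and monotonicity of $\Psi$,

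$$\text{this expected posterior covariance lies in }\varepsilon\mathcal Q.\tag{7}$$

For total and worst-case MSE, (7) also holds if the learner reports arbitrary value estimates in place of $w_k^\top\widehat\theta$.

**Step 1 (The term $d$).** Take $\Sigma_*=0$ and $\theta_*\sim\mathcal N(0,\tau I)$. If $n<d$, the posterior covariance has trace at least $\tau$. This contradicts (7) for large $\tau$. Hence $n\ge d$.

**Step 2 (The oracle term).** Fix a nonzero $\Sigma_*=UU^\top\in\mathcal S(\lambda)$, with $U$ of full column rank. Let $\theta_*=U\vartheta$ with $\vartheta\sim\mathcal N(0,\tau I)$.

Rounds with $U^\top x_t=0$ are uninformative. Every other round adds a rank-one projection to the posterior precision of $\vartheta$. So the expected precision $J$ has trace at most $n+d/\tau$.

By operator convexity of the inverse and (7), $UJ^{-1}U^\top/\varepsilon\in\mathcal Q$. For $\gamma\in(0,1)$, the matrix $Q=(1-\gamma)UJ^{-1}U^\top/\varepsilon+\gamma Q_0$ is positive definite and lies in $\mathcal Q$. It satisfies $U^\top Q^{-1}U\preceq\varepsilon J/(1-\gamma)$. Taking traces gives

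$$V(\Sigma_*)\le\varepsilon(n+d/\tau)/(1-\gamma).$$

Letting $\gamma\to0$ and $\tau\to\infty$ proves $n\ge V_\lambda/\varepsilon$.

**Step 3 (Small loss forces large volume).** Let $G$ be as in Lemma 1, and suppose that $\mathcal E=\{GG^\top\in\mathcal S(\lambda)\}$ has probability at least $1/2$. Draw $\theta_*\sim\mathcal N(0,\tau I)$ independently. Given $G$ and the learner's data, its posterior precision is $M_\tau=M+I/\tau$.

Applying (7) to the prior conditioned on $\mathcal E$ shows that $\mathbb E[M_\tau^{-1}\mid\mathcal E]\in\varepsilon\mathcal Q$. By the definition of $Q_0$, this matrix has determinant at most $(\varepsilon/d)^d$. Concavity of $\log\det$ gives

$$\mathbb E[\log\det M_\tau\mid\mathcal E]\ge d\log(d/\varepsilon).$$

For $a>0$ the function $y\mapsto\log(1+ae^y)$ is convex and increasing. Applying Jensen's inequality to the logarithms of the eigenvalues of $M_\tau$ gives

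$$\mathbb E[\log\det(I+aM_\tau)\mid\mathcal E]\ge d\log(1+ad/\varepsilon).$$

Since $0\le\log\det(I+aM_\tau)\le\log\det(I+aM)+ad/\tau$,

$$\mathbb E\log\det(I+aM)\ge\frac d2\log\Big(1+\frac{ad}\varepsilon\Big)-\frac{ad}\tau.\tag{8}$$

Lemma 1 holds for every $\tau$. After combining it with (8) we may therefore let $\tau\to\infty$.

**Step 4 (Two priors).** Put $\phi_i=\log(1+\lambda_i/(i\varepsilon))$, which is nonincreasing in $i$. We use $\log(1+\gamma y)\ge\gamma\log(1+y)$ for $\gamma\in[0,1]$ and $y\ge0$. If $\lambda_1=0$, Step 1 already suffices.

First take one column with $a=\lambda_1/(2d)$. Markov's inequality gives $\mathbb P(\mathcal E)\ge1/2$. Lemma 1(b) and (8) give $n\ge cd\phi_1$, and hence

$$n\ge cd\sum_{i\le\min\{d,15\}}i\phi_i.\tag{9}$$

Now let $d\ge16$. For every $j\ge3$ with $2^{j+1}\le d$, take a block with $r_j=2^j$ and $a_j=\lambda_{2^{j+1}}/(9d)$. Omit the blocks with $a_j=0$. There are at most $d$ columns, and those of block $j$ have index at most $2^{j+1}$.

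Write $GG^\top=W\Lambda W^\top$, with $W$ standard Gaussian and $\Lambda$ the diagonal matrix of column variances. The $i$-th eigenvalue of $GG^\top$ is then at most $\|W\|^2\lambda_i/(9d)$. By (P2), $\mathbb P(\mathcal E)\ge1/2$. Lemma 1(a) and (8) give

$$9n\ge\frac d2\sum_j4^j\log\Big(1+\frac{\lambda_{2^{j+1}}}{9\cdot2^j\varepsilon}\Big)\ge\frac d9\sum_j4^j\phi_{2^{j+1}}\ge\frac d{72}\sum_{i=16}^di\phi_i.\tag{10}$$

The last step uses $\sum_{2^{j+1}\le i<2^{j+2}}i\phi_i\le8\cdot4^j\phi_{2^{j+1}}$.

Step 1, (9) and (10) together give $n\ge c\,\Phi(\lambda,\varepsilon)$. ∎

## D Calculations for Section 5

**Proof of Corollary 2.** We may assume $V>0$. By (1), $\lambda_i\le V/i^2$. For $\varepsilon=\rho V/n$ this gives

$$S\le\sum_{i\ge1}i\log\Big(1+\frac n{\rho i^3}\Big)\le4(n/\rho)^{2/3}.$$

Here we used $\log(1+y)\le\sqrt y$ for $i^3\le n/\rho$, and $\log(1+y)\le y$ for the other terms. So the budget condition of Theorem 1 holds when $n\ge C_\delta d$ and $\rho=C_\delta\sqrt{d^3/n}$. Therefore

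$$\mathcal L_n\le\big(1+C\delta+C_\delta\sqrt{d^3/n}\big)\,V/n,$$

which proves both upper bounds.

Conversely, suppose that an algorithm has ratio $\rho$ for total MSE. Theorem 2 gives $\rho\ge1$ and $n\ge d$. If $n>d^3$ or $\rho>n$, the claim follows at once. Otherwise set $r=\lceil(n/\rho)^{1/3}\rceil\le d$. Apply Theorem 2 with $r$ unit eigenvalues and $\varepsilon=\rho r^2/n$. Since $n/(\rho r^3)\ge1/8$,

$$n\ge cdr^2\log\Big(1+\frac n{\rho r^3}\Big)\ge c\,d\,(n/\rho)^{2/3}.$$

This rearranges to $\rho\ge c\sqrt{d^3/n}$. ∎

**Low Rank.** The quantity $i\log(1+1/(i\varepsilon))$ increases with $i$, while the logarithm alone decreases. Hence $S$ lies between $\frac12r^2\log(1+1/(r\varepsilon))$ and twice that value.

For $\varepsilon\asymp r^2/n$, put $y=n/r^3$. Up to constants, the conditions in Theorems 1 and 2 become $n\ge d$ and $y\ge(d/r)\log(1+y)$. When $d/r$ exceeds a large constant, the threshold is $y\asymp(d/r)\log(d/r)$.

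**Polynomial Decay.** Here $V_\lambda\asymp1$. With $k=\varepsilon^{-1/(\alpha+1)}\ge1$ we have $S=\sum_{i\le d}i\log(1+(k/i)^{\alpha+1})$. This lies between $c\min\{k,d\}^2$ and $C_\alpha k^2$. If $k>d$, then $dk^2\le k^3\le1/\varepsilon$, so the oracle term dominates. In both cases $n^*\asymp1/\varepsilon+dk^2$.
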